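\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bb}{\bm\beta}
\newcommand{\by}{\mathbf y}
\newcommand{\hb}{\widehat\beta}

\title{Exact contraction constants for tail-adaptive Bayesian shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinkage priors with a random tail-index are studied in the sparse normal mean model with $n$ means and $q$ signals. The global-local-tail (GLT) prior of Lee, Zhao, Pati and Mallick is known to contract at the minimax $\ell_2$ rate when its shape parameter $\xi$ is fixed and its global scale is chosen using $q$. We analyze the full hierarchical prior, which does not use $q$. When a positive fraction of the signals is detectable, the posterior of $\xi$ concentrates at $\log n/\log(n/q)$. If $\log(n/q)/\log n\to\alpha>0$, $q/\log n\to\infty$, and the signals are bounded by $n^{b+o(1)}$, the worst-case $\ell_r$ loss of a posterior draw is asymptotically $\max\{1,(1+b)\alpha/(r-\alpha)\}$ times the minimax risk for $r>\alpha$, and of larger order for $r\le\alpha$. This determines when the GLT posterior is adaptively minimax with the sharp constant. We then give another hyper-prior under which one posterior is sharply minimax for all $\ell_r$ losses, $0<r<\infty$, over nearly black vectors of unrestricted size and over strong and weak $\ell_p$ balls, $p<r$. No hyper-prior on the global scale achieves this for the Horseshoe, or for the GLT prior with a fixed shape.
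\end{abstract}

\section{Introduction}
A gene expression study screens thousands of genes at once, and the analyst knows neither how many are active nor how strong their effects are. The usual idealization of this problem is the sparse normal mean model
\begin{equation}\label{eq:model}
y_i=\beta_{0i}+\epsilon_i,\qquad \epsilon_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad (i=1,\dots,n),
\end{equation}
where at most $q$ entries of $\bb_0$ are nonzero. We call $q/n$ the sparsity level. When it tends to zero, the minimax risk under squared error is $(2+o(1))q\log(n/q)$ \cite{DJHS}.

Continuous shrinkage priors such as the Horseshoe \cite{CPS} respond to the sparsity level through a global scale, while their tail-index stays fixed. With a scale chosen using $q$, they attain the minimax rate \cite{PKV}, and their posterior means can attain the sharp constant \cite{GC} and the second-order term \cite{Han}. With an estimated or random scale, contraction at the rate $q\log n$ is proved in \cite{PSV,PC}. The closest result on constants for the whole posterior is that of Song \cite{Song}. He shows that the $\ell_1$ and $\ell_2$ contraction constants can be brought arbitrarily close to the sharp ones by fixing the tail-index close to zero. His adaptive version requires the signals to be bounded by a small power of $n/q$. Rates in $\ell_r$ losses, $r\le2$, are known for two-group priors \cite{JS,CV}. Outside the Bayesian literature, false discovery rate thresholding is adaptively minimax with the sharp constant for $r\le 2$ \cite{ABDJ}; see \cite{WZ,JZ} for related estimators.

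Lee, Zhao, Pati and Mallick \cite{LZPM} proposed to let the data choose the tail-index. Their GLT prior has generalized Pareto local scales, with a hyper-prior on the global scale $\tau$ and the shape $\xi$. Their main theorem gives contraction in squared error at the rate $M_nq\log(n/q)$, for any $M_n\to\infty$, when $\tau=(q/n)^c$ and $\xi\in(1/2,c)$ is fixed. It therefore requires $q$, gives no constant, and leaves out the hyper-prior. Their evidence that the posterior of $\xi$ follows the sparsity level is numerical.

This paper proves three results.
\begin{itemize}
\item[(i)] Under the hyper-prior of \cite{LZPM}, the posterior of $\xi$ concentrates at $\log n/\log(n/q)$ when the signals are detectable (Theorem \ref{thm:tail}).
\item[(ii)] Under the same hyper-prior, we find the exact contraction constant in every $\ell_r$ loss (Theorems \ref{thm:loss} and \ref{thm:main}). Under squared error, the posterior is adaptively minimax with the sharp constant for signals up to an explicit size, and not beyond it.
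\item[(iii)] A different hyper-prior removes the restrictions on the loss and on the signal size. It gives a finite-sample bound at every sparsity level, and sharp adaptation over all $\ell_r$ losses and sparse $\ell_p$ balls (Theorems \ref{thm:finite} and \ref{thm:sharp}).
\end{itemize}
To our knowledge, (i) and (ii) are the first results of their kind for a shrinkage prior whose tail-index is learned.

Section \ref{sec:fixed} defines the minimax benchmarks and shows a limitation of fixed tails. Section \ref{sec:glt} treats the GLT posterior, and Section \ref{sec:new} the new hyper-prior. Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Fixed tail rule-- Limits of global-local shrinkage}\label{sec:fixed}
\subsection{Sparse classes and minimax risks}
For $r>0$, the $\ell_r$ loss is $\|\bb-\bb_0\|_r^r=\sum_i|\beta_i-\beta_{0i}|^r$. We write $\PP$ and $\E$ for the joint law of the data \eqref{eq:model} and one draw from the posterior. Thus $\PP(\cdot)=\E_{\bb_0}\Pi(\cdot\mid\by)$, and $o_P$, $O_P$ refer to this law. Throughout,
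\[
t=\sqrt{2\log(n/q)}.
\]
Let $\Theta_0$ be the set of vectors with at most $q$ nonzero entries, where $q\geq1$ is an integer. For $p>0$ and real $q$, define
\[
\Theta_p=\Big\{\bb:\sum_i|\beta_i|^p\le qt^p\Big\},\qquad
\Theta_p^*=\big\{\bb:|\beta|_{(j)}\le t(q/j)^{1/p}\text{ for all }j\big\},
\]
where $|\beta|_{(1)}\ge\dots\ge|\beta|_{(n)}$. These are the usual strong and weak $\ell_p$ balls, with the radius expressed through an effective number $q$ of signals. For $0\le p<r$, put
\[
R(\Theta_p)=qt^r,\qquad R(\Theta_p^*)=\frac r{r-p}\,qt^r .
\]

\begin{lemma}\label{lem:lower}
Let $0\le p<r$ and $q=o(n)$, with $q\to\infty$ if $p>0$. Every estimator, possibly randomized, has maximal $\ell_r$ risk at least $(1-o(1))R(\Theta)$ over each of these classes $\Theta$.
\end{lemma}

These benchmarks are classical \cite{DJHS,DJ,ABDJ}. Subsection \ref{app:fixed} includes a proof because we need every $r>0$.

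\subsection{Restricted range of losses under a fixed tail}
\begin{proposition}\label{prop:fixed}
Let $\beta_i\mid\lambda_i\sim\mathcal N(0,\lambda_i^2)$, where the $\lambda_i$ are independent given $\tau$ with density $\tau^{-1}f_0(\lambda/\tau)$. Assume that $f_0$ is fixed and positive, that this scale family has monotone likelihood ratio, and that $\int_x^\infty f_0\le Cx^{-a}$. Let $\tau$ have any prior, which may depend on $n$ and $q=o(n)$. If $r<a$ and $K<(a/r)^{r/2}$, there are $\bb_0\in\Theta_0$ such that $\PP(\|\bb-\bb_0\|_r^r>Kqt^r)\to1$.
\end{proposition}

The proof is in Subsection \ref{app:fixed}. The proposition applies to the Horseshoe with $a=1$, and to generalized Pareto local scales of fixed shape with $a=1/\xi$. These posteriors miss the sharp constant for every $r$ below the tail-index, even if $q$ is known.

\section{Varying tail rule-- Properties of the GLT posterior}\label{sec:glt}
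\subsection{The GLT prior}
The generalized Pareto distribution $\mathcal{GPD}(\tau,\xi)$ has density $\tau^{-1}(1+\xi\lambda/\tau)^{-1-1/\xi}$ on $(0,\infty)$ and tail-index $1/\xi$. In model \eqref{eq:model}, the GLT prior of \cite{LZPM} is
\begin{align}
\beta_i\mid\lambda_i&\sim\mathcal N(0,\lambda_i^2),&
\lambda_i\mid\tau,\xi&\sim\mathcal{GPD}(\tau,\xi),\qquad(i=1,\dots,n),\label{eq:gpd}\\
\tau\mid\xi&\sim\mathcal{IG}(n/\xi+1,1),&
\xi&\sim\log\mathcal N(\mu,\rho^2)\,\mathcal I_{(1/2,\infty)}.\label{eq:hyper}
\end{align}
We keep $\mu$ and $\rho^2$ fixed. Only the continuity and positivity of the density of $\xi$ are used. The whole section assumes
\begin{equation}\label{eq:regime}
\frac q{\log n}\to\infty,\qquad \frac{\log(n/q)}{\log n}\to\alpha\in(0,1],\qquad B_n\ge\log n,\qquad\frac{\log B_n}{\log n}\to b\in[0,\infty),
\end{equation}
and $\bb_0$ is any sequence of vectors in $\Theta_0(B_n)=\{\bb\in\Theta_0:\max_i|\beta_i|\le B_n\}$.

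\subsection{Posterior of the shape parameter}
The value $\log n/\log(n/q)$ is derived in \cite{LZPM}, up to a constant factor, as a good deterministic choice of $\xi$. Our first theorem shows that the posterior finds this value.

\begin{theorem}[Tail-adaptive shrinkage]\label{thm:tail}
Assume \eqref{eq:gpd}--\eqref{eq:regime}. Suppose that $|\beta_{0i}|\ge(1+\delta)t$ for at least $cq$ indices, where $c,\delta>0$ are fixed. Then
\[
\xi=\frac{\log n}{\log(n/q)}+O_P\Big(\frac{\log\log n}{\log n}\Big).
\]
\end{theorem}

\subsection{Convergence properties of the GLT posterior}
At a finer resolution, the posterior of $\xi$ responds to the sizes of the signals as well as to their number. The relevant weighted count is
\[
Q=\sum_{i:|\beta_{0i}|>t}\Big(1+\frac{\log|\beta_{0i}|}{\log n}\Big).
\]

\begin{theorem}[Loss of a posterior draw]\label{thm:loss}
Assume \eqref{eq:gpd}--\eqref{eq:regime}. Suppose that no $|\beta_{0i}|$ lies in $((1-\delta)t,(1+\delta)t)$, where $\delta\in(0,1)$ is fixed. Then, for every $r>\alpha$,
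\begin{equation}\label{eq:loss}
\|\bb-\bb_0\|_r^r=\sum_{i:|\beta_{0i}|<t}|\beta_{0i}|^r+\frac{\alpha}{r-\alpha}\,Qt^r+o_P(qt^r).
\end{equation}
If also $\liminf Q/q>0$, then, with $Z\sim\mathcal N(0,1)$,
\[
\frac1\xi=\frac{\log(n\,\E|Z|^\alpha/Q)}{\log(nt)}+o_P\Big(\frac1{\log n}\Big).
\]
\end{theorem}

The first term of \eqref{eq:loss} comes from missed signals. The second comes from the zero means. The posterior fits a power law to the observations above $t$, and it extends this law below $t$, where the data cannot contradict it. Castillo and Mismer \cite{CM} found a related excess of posterior spread on the zero means for empirical Bayes spike-and-slab priors. The weights in $Q$ arise here because the tail-index is learned.

The main theorem needs no separation from the threshold.

\begin{theorem}[Posterior contraction with the exact constant]\label{thm:main}
Assume \eqref{eq:gpd}--\eqref{eq:regime}, and define
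\[
C_*=\max\Big\{1,\frac{(1+b)\alpha}{r-\alpha}\Big\}\quad\text{if }r>\alpha,\qquad C_*=\infty\quad\text{if }0<r\le\alpha .
\]
Then, for every constant $K>0$,
\[
\sup_{\bb_0\in\Theta_0(B_n)}\E_{\bb_0}\Pi\Big(\|\bb-\bb_0\|_r^r>Kq\{2\log(n/q)\}^{r/2}\;\Big|\;\by\Big)\longrightarrow
\begin{cases}0,&K>C_*,\\ 1,&K<C_*.\end{cases}
\]
\end{theorem}

For $r=2$, we have $C_*=1$ if and only if $b\le2(1-\alpha)/\alpha$. In that case the sequence $M_n\to\infty$ of \cite{LZPM} is replaced by any constant above $2$, with no knowledge of $q$. The condition always holds for signals of size $n^{o(1)}$. If $q=\sqrt n$, it holds for signals up to $n^2$.

Some bound on the signals is necessary. Since $C_*\to\infty$ as $b\to\infty$, a diagonal argument shows that uniform contraction at the rate $M_nqt^r$ fails for some $M_n\to\infty$ when $\log B_n/\log n\to\infty$. The three theorems are proven in Section \ref{app:glt}.

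\section{Diverging tail rule-- A recalibrated GLT prior}\label{sec:new}
\subsection{The hyper-prior}
Under \eqref{eq:hyper}, the ratio $\tau/\xi$ stays near $1/n$, so $\xi$ alone must account for the number of signals. We now free it from this role. The quantity $w=(\tau/\xi)^{1/\xi}$ approximates the prior probability that $\lambda_i>1$, and we give it a uniform prior. That is, we keep \eqref{eq:gpd} and replace \eqref{eq:hyper} by
\begin{equation}\label{eq:new}
\tau=\xi w^{\xi},\qquad w\sim\mathcal U(0,1),\qquad \xi\sim\text{any distribution on }[\xi_-,\xi_+],
\end{equation}
with $w$ and $\xi$ independent. The endpoints may depend on $n$.

\subsection{Convergence properties of the recalibrated posterior}
\begin{theorem}[Finite-sample bound]\label{thm:finite}
Assume \eqref{eq:gpd} and \eqref{eq:new}. Let $r>0$ and $\xi_-\ge\xi_0>\max\{1/2,1/r\}$. There is a constant $C$, depending only on $r$ and $\xi_0$, such that for all $1\le q\le n$ and $\bb_0\in\Theta_0$,
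\[
\E\sum_{i=1}^n\big(|\beta_i-\beta_{0i}|-\min\{|\beta_{0i}|,T\}\big)_+^r\le Cq\Big(1+\frac{T^r}{\xi_-}\Big),\qquad T=\sqrt{2\log\frac{4n\xi_+}q}.
\]
\end{theorem}

For any fixed $\xi>1/2$, this gives $\E\|\bb-\bb_0\|_2^2\le Cq\log(en/q)$. So the minimax bounds of \cite{LZPM} on the mean square error, the spread and the contraction hold for a prior that depends on neither $n$ nor $q$, and at every sparsity level. Letting $\xi_-$ grow gives the sharp constant.

\begin{theorem}[Simultaneous sharp minimaxity]\label{thm:sharp}
Assume \eqref{eq:gpd} and \eqref{eq:new}, with $\xi_-\to\infty$, $q=o(n)$ and $\log\xi_+=o(\log(n/q))$. Let $0\le p<r<\infty$, with $q\to\infty$ if $p>0$, and let $\Theta$ be $\Theta_0$, $\Theta_p$ or $\Theta_p^*$. Then, for every $\delta>0$,
\[
\sup_{\bb_0\in\Theta}\E\|\bb-\bb_0\|_r^r=(1+o(1))R(\Theta),\qquad
\sup_{\bb_0\in\Theta}\PP\big(\|\bb-\bb_0\|_r^r>(1+\delta)R(\Theta)\big)\to0 .
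\]
The coordinatewise posterior median has maximal risk $(1+o(1))R(\Theta)$, and so does the posterior mean if $r\ge1$.
\end{theorem}

The prior does not involve $p$, $q$ or $r$. For example, any distribution on $[\log\log n,\log n]$ covers all $q\le n\exp\{-(\log\log n)^2\}$, including bounded $q$ when $p=0$. Slower growth of $\xi_\pm$ covers $q\le\eta_nn$ for any prescribed $\eta_n\to0$. For comparison, the theorem of \cite{ABDJ} requires $r\le2$ and $(\log n)^5\lesssim qt^p\lesssim n^{1-c}$ for some $c>0$. Both theorems are proven in Section \ref{app:new}.

\section{Discussion}\label{sec:disc}
The GLT posterior adapts its tail to the sparsity level, as its authors intended. Under squared error, this yields the sharp minimax constant for a wide range of signals. The same mechanism reads very large signals as evidence of many signals, and Theorem \ref{thm:main} gives the exact cost. The hyper-prior \eqref{eq:new} avoids that cost by learning the number of signals through $w$. Its sharpness is due to the range allowed for $\xi$, and holds whatever the posterior does within that range.

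All results assume an identity design and known variance, as does the theorem of \cite{LZPM}. For the hyper-prior \eqref{eq:hyper}, we have not treated $q=O(\log n)$ or $q=n^{1-o(1)}$. The sampler in \cite{LZPM} resets $\mu$ by a Hill estimator at each iteration, and our results do not describe that modification.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Prior analysis and lower bounds}
\subsection{Outline of the proofs}
Section \ref{app:glt} reduces the posterior of the hyper-parameters to a function of one variable. Section \ref{app:new} is independent of it and uses a score identity. Both rely on Lemma \ref{lem:marg}.

We write $\theta_i=\beta_{0i}$, and $\phi$ for the standard normal density. The positive constants $c,C$ may change from line to line. Put
\[
a=1/\xi\in(0,2),\qquad s=\tau/\xi,\qquad w=s^a,\qquad h=(a,s).
\]
Given $h$, the density of $\lambda_i$ is $f_h(\lambda)=aw(s+\lambda)^{-1-a}$. Let $G_h$ and $g_h$ be the law and density of $\beta_i$, and let $m_h=\phi*g_h$. The following facts are used throughout.
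\begin{itemize}
\item[(i)] The substitution $\lambda=|\beta|/z$ gives
\begin{equation}\label{eq:g}
g_h(\beta)=aw|\beta|^{-1-a}\int_0^\infty z^a\phi(z)\Big(1+\frac{sz}{|\beta|}\Big)^{-1-a}dz .
\end{equation}
As $|\beta|/s\to\infty$, the integral increases to $c_a=\E|Z|^a/2\in[c,1/2]$, uniformly in $a$. It is at least $c$ when $|\beta|\ge s$.
\item[(ii)] With $\kappa_i=1/(1+\lambda_i^2)$, a posterior draw can be written as $\beta_i=(1-\kappa_i)y_i+\sqrt{1-\kappa_i}\,Z_i$. Here the $Z_i$ are independent standard normal variables, independent of $(\by,h,\bm\lambda)$. Hence $|\beta_i|$ and $|\beta_i-y_i|$ are at most $|y_i|+|Z_i|$.
\item[(iii)] Given $(\by,h)$, the coordinates are independent. The laws of $\lambda_i$ and $|\beta_i|$ increase stochastically with $|y_i|$. Indeed, they are the laws at $y_i=0$ tilted by $e^{(1-\kappa_i)y_i^2/2}$ and $\cosh(y_i\beta_i)$, respectively.
\item[(iv)] For $r,\delta>0$, we have $|x+z|^r\le(1+\delta)|x|^r+C_{r,\delta}|z|^r$.
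\end{itemize}
Facts (ii) and (iii) hold for any local-scale density.

\subsection{Marginal density of an observation}
\begin{lemma}\label{lem:marg}
Let $s\le1$ and $r>0$.
\begin{itemize}
\item[(a)] If $a\le a_0<2$, then $-Cw\phi(y)\le m_h(y)-\phi(y)\le Caw(1+|y|)^{-1-a}$, with $C=C(a_0)$. Up to a constant factor, the same bounds hold for any even density dominated by a constant multiple of $g_h$.
\item[(b)] If $|y|\ge2$, then $m_h(y)\ge caw|y|^{-1-a}$ and
\[
\int|\beta-y|^r\phi(y-\beta)g_h(\beta)d\beta\le C_r\{|y|^r\phi(y)+aw|y|^{-1-a}\}.
\]
\item[(c)] As $|y|\to\infty$, both $m_h(y)-\phi(y)$ and $\int_{|\beta-y|\le\sqrt{|y|}}\phi(y-\beta)g_h(\beta)d\beta$ equal $(1+o(1))ac_aw|y|^{-1-a}$. This is uniform in $s$, and in $a$ on compact subsets of $(0,2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) uses only symmetry and the bound $g_h(\beta)\le aw|\beta|^{-1-a}$. For the lower bound,
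\[
\frac{m_h(y)}{\phi(y)}=\int\cosh(y\beta)e^{-\beta^2/2}dG_h\ge1-\int\min(\beta^2,1)\,dG_h\ge1-Cw.
\]
Symmetry and a second-order Taylor expansion on $|\beta|\le1$ give
\[
m_h(y)-\phi(y)=\int_{|\beta|>1}\phi(y-\beta)\,dG_h-\phi(y)G_h(|\beta|>1)+O(aw\,e^{-y^2/4}).
\]
In the integral, the range $1<|\beta|\le|y|/2$ contributes at most $aw|y|\phi(y/2)$. On the remaining range, $g_h(\beta)\le Caw(1+|y|)^{-1-a}$. This proves (a). Since $G_h(|\beta|>1)\le w$, part (c) follows from the same expansion, \eqref{eq:g} and dominated convergence in the variable $\beta-y$.

For the first bound in (b), integrate over $|\beta-y|\le1$, where $|\beta|\ge s$. For the second, split at $|\beta|=1/|y|$ and $|\beta|=|y|/2$. On the first range, $\phi(y-\beta)\le e\phi(y)$. The second range contributes at most $Caw|y|^{r+4}\phi(y/2)$. On the third, $g_h(\beta)\le Caw|y|^{-1-a}$.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:lower} and Proposition \ref{prop:fixed}}\label{app:fixed}
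\paragraph{Proof-- Lemma \ref{lem:lower}.}
We use the standard independent-blocks prior \cite{Jbook}. Fix $\delta\in(0,1)$ and $M>1$. Take $k=\lfloor q\rfloor$ for $\Theta_0$ and $\Theta_p$, and $k=\lfloor Mq\rfloor$ for $\Theta_p^*$. Form $k$ disjoint blocks of size $\lfloor n/k\rfloor$. In block $j$, put one signal $z_j$ at a uniformly chosen position, where $z_j=(1-\delta)t$ for $j\le q$ and $z_j=(1-\delta)t(q/j)^{1/p}$ for $j>q$. This prior is supported in $\Theta$.

The posterior probability of position $l$ in block $j$ is $P_l\propto e^{z_jy_l}$. Put $\delta'=\delta^r/(1+\delta^r)$. If $P_l\le\delta'$, then separating the cases $|x|\le\delta z_j$ and $|x|>\delta z_j$ gives
\[
P_l|x-z_j|^r+(1-P_l)|x|^r\ge P_l(1-\delta)^rz_j^r\qquad\text{for every }x .
\]
So the Bayes risk in the block is at least $(1-\delta)^rz_j^r\Pr(P_{l_0}\le\delta')$, where $l_0$ is the true position. With probability tending to one, uniformly in $j$, we have $y_{l_0}\le(1-\delta/2)t$. The number of other observations in the block above this level tends to infinity in probability, because $2\log\lfloor n/k\rfloor\sim t^2$. Hence $P_{l_0}\to0$ in probability. Sum over $j$, and let $\delta\to0$ and $M\to\infty$. \qed

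\paragraph{Proof-- Proposition \ref{prop:fixed}.}
Choose $0<u<u'<\sqrt{a/r}$ with $u^r>K$, and let $\bb_0$ have $q$ entries equal to $ut$. Put $\tau_0=(Aqt^r/n)^{1/r}\to0$, where $A$ is a constant. We condition on $(\by,\tau)$.

Suppose $\tau\ge\tau_0$. At $y_i=0$, the posterior of $\lambda_i$, and therefore that of $|\beta_i|$, increases stochastically with $\tau$. With (iii), this gives
\[
\Pi(|\beta_i|\ge\tau_0\mid\by,\tau)\ge\Pi(\tau_0\le|\beta_i|\le2\tau_0\mid y_i=0,\tau_0)\ge c
\]
for large $n$, where $c$ does not depend on $A$. By conditional independence, the zero means contribute at least $cn\tau_0^r/2=cAqt^r/2$ with probability tending to one. Take $A>2K/c$.

Suppose $\tau<\tau_0$. The prior probability of $|\beta_i|>1$ is at most $C\tau_0^a$, and the marginal density of $y_i$ is at least $\phi/2$. Thus $|y_i|\le u't$ implies
\[
\Pi(|\beta_i|>1\mid\by,\tau)\le Ct^a\exp\{-(a/r-u'^2)t^2/2\}\to0 .
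\]
So all but $o_P(q)$ signals are estimated with error at least $ut-1$. \qed

\section{Convergence properties of the GLT posterior}\label{app:glt}
\subsection{Reduction to one variable}
Put $L=\log n$, so that $t^2\sim2\alpha L$. Let $S$ contain the support of $\bb_0$, with $|S|=q$. With probability tending to one, $\max_{i\in S}|y_i|\le2B_n$. We work on this event. The estimates below are uniform in such $\by_S=(y_i)_{i\in S}$.

Let $\nu=\nu(h)=nG_h(|\beta|>t)$, and define
\[
H=\{h:|\log(ns)|\le1/L,\ \nu\le qL^2\},\qquad H_1=\{h\in H:\nu\ge q/L\},\qquad H_0=H\setminus H_1 .
\]
By \eqref{eq:g}, uniformly on $H$,
\begin{equation}\label{eq:nu}
\nu=(1+o(1))\,2nc_awt^{-a}=(1+o(1))\,2nc_a(nt)^{-a}.
\end{equation}
Consequently, uniformly on $H_1$,
\begin{equation}\label{eq:a}
a=\frac{\log(n/q)}L+O\Big(\frac{\log L}L\Big)\to\alpha,\qquad w=e^{-t^2/2}L^{O(1)}.
\end{equation}
For fixed $s$, the function $\nu$ is continuous and decreasing in $a$, and it tends to $n$ as $a\to0$. So for $h\in H_0$ there is $h'=(a',s)\in H_1$ with $a'<a$ and $\nu(h')=q/L$. Since $f_h\le(a/a')f_{h'}$,
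\begin{equation}\label{eq:dom}
g_h\le Cg_{h'} .
\end{equation}
Set $v=\nu$ on $H_1$, and $v=q/\sqrt L$ on $H_0$.

For $i\in S$ with $|y_i|\ge t/2$, define
\[
\gamma_i=\frac{\log(n|y_i|)}{\log(nt)},\qquad d_i=\frac{\alpha c_\alpha}{|y_i|}(2nc_\alpha)^{-\gamma_i}.
\]
For the other $i\in S$, set $\gamma_i=1$ and $d_i=0$. Then $1/2\le\gamma_i\le1+b+o(1)$. If $d_i>0$ and $h\in H_1$, then \eqref{eq:nu} gives $ac_aw|y_i|^{-1-a}=(1+o(1))d_i\nu^{\gamma_i}$. Also, $w=o(\phi(t/2))$ on $H_1$. Hence Lemma \ref{lem:marg}(a),(c) yields
\begin{equation}\label{eq:sig}
m_h(y_i)=(1+o(1))\{\phi(y_i)+d_iv^{\gamma_i}\},\qquad i\in S,\ h\in H_1 .
\end{equation}
On $H_0$, \eqref{eq:sig} holds with ``$\le$''. This follows from \eqref{eq:dom} and Lemma \ref{lem:marg}(a), because $(q/L)^{\gamma_i}=o(v^{\gamma_i})$.

Our approximation to the log-likelihood is
\[
\Psi(x)=-x+\sum_{i\in S}\log\{\phi(y_i)+d_ix^{\gamma_i}\},\qquad \Psi^*=\max_{x\ge0}\Psi(x).
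\]
It satisfies
\begin{equation}\label{eq:score}
x\Psi'(x)=-x+\sum_{i\in S}\gamma_i\pi_i(x),\qquad \pi_i(x)=\frac{d_ix^{\gamma_i}}{\phi(y_i)+d_ix^{\gamma_i}},
\end{equation}
and each $\pi_i$ is nondecreasing. In particular, $\Psi'(x)\le-3/4$ for $x\ge4(2+b)q$. With $M=12(2+b)$, it follows that
\begin{equation}\label{eq:far}
\Psi(x)\le\Psi^*-x/2\qquad\text{for }x\ge Mq .
\end{equation}
Equation \eqref{eq:score} plays the role of the marginal score equations for a mixing weight \cite{JS} and a global scale \cite{PSV}; see also the balance equation in \cite{ORI}.

\subsection{Proofs of Lemmas \ref{lem:den}, \ref{lem:zero} and \ref{lem:large}}
The first lemma follows the usual scheme of an evidence lower bound and a test \cite{GGV}. Define
\[
D=\int\prod_{i\in S}m_h(y_i)\prod_{i\notin S}\frac{m_h(y_i)}{\phi(y_i)}\,\Pi(dh),\qquad N=\#\{i\notin S:|y_i|>t+1\},\qquad\Omega=\{N\le q/L^2\}.
\]
Since $\E N\le qe^{-t}$, we have $\PP(\Omega)\to1$. Let $P_h$ and $E_h$ refer to the model in which the $\beta_i$ are drawn independently from $G_h$ and $y_i\sim\mathcal N(\beta_i,1)$.

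\begin{lemma}\label{lem:den}
We have $\log D\ge\Psi^*-o_P(q)$ and $\PP(h\in H)\to1$.
\end{lemma}
\begin{proof}
Given $a$, we have $ns=na/\Gamma$, where $\Gamma=1/\tau\sim\text{Gamma}(na+1,1)$. Chernoff's inequality gives
\begin{equation}\label{eq:gamma}
\Pi(|\log(ns)|>1/L\mid a)\le2e^{-cn/L^4}\qquad\text{for }a\ge L^{-2}.
\end{equation}
Let $x^*\le Mq$ maximize $\Psi$, and fix $\delta\in(0,1)$. The set $H^*=\{h\in H:x^*+\delta q\le\nu\le x^*+2\delta q\}$ depends only on $\by_S$. By \eqref{eq:nu}, it contains all $h$ with $|\log(ns)|\le1/L$ and $a$ in an interval of length $c_\delta/L$ near $\alpha$. Hence $\Pi(H^*)\ge c_\delta/L=e^{-o(q)}$. On $H^*$, \eqref{eq:sig} and the monotonicity of $\Psi(x)+x$ give
\[
\sum_{i\in S}\log m_h(y_i)\ge\Psi^*+x^*-o(q).
\]

For the zero means, let $h\in H^*$ and $X=m_h/\phi-1$. Then $X\ge-Cw\ge-1/2$, $\int X\phi=0$ and $nw\le Cqt^2$. We use $X-\log(1+X)\le X^2$ on $|y|\le t-1$. On $|y|>t-1$, Lemma \ref{lem:marg}(c) gives $X>0$, so that $X-\log(1+X)\le X$. By Lemma \ref{lem:marg}(a),(c) and \eqref{eq:nu},
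\[
-n\int\phi\log(1+X)\le Cnw^2e^{(t-1)^2/2}+n\int_{|y|>t-1}(m_h-\phi)\le Cqt^4e^{-t}+(1+o(1))\nu .
\]
Moreover, $n\int\phi\log^2(1+X)\le Cn\int|X|\phi\le Cnw=o(q^2)$. Let $\Pi^*$ be the prior conditioned on $H^*$. Jensen's inequality, followed by Chebyshev's inequality given $\by_S$, shows that
\[
\log\int\prod_{i\notin S}\frac{m_h(y_i)}{\phi(y_i)}\,d\Pi^*\ge\sum_{i\notin S}\int\log\frac{m_h(y_i)}{\phi(y_i)}\,d\Pi^*\ge-x^*-2\delta q-o_P(q).
\]
As $\delta$ is arbitrary, the first claim follows. Since $\Psi^*\ge\Psi(q)\ge-CqL$, it also gives $D\ge e^{-CqL}$ with probability tending to one.

For the second claim, let $\Omega'\supset\Omega$ be the event that at most $2q$ of the $|y_i|$ exceed $t+1$. Since $\prod_{i\in S}\phi(y_i-\theta_i)\le1$, Fubini's theorem gives
\begin{equation}\label{eq:test}
\E[\ind_{\Omega'}D\,\Pi(H^c\mid\by)]\le\int_{H^c}P_h(\Omega')\,\Pi(dh).
\end{equation}
If $\nu>qL^2$, then $nP_h(|y_1|>t+1)\ge c\nu$, and so $P_h(\Omega')\le e^{-cqL^2}$. We bound the rest of $H^c$ by its prior mass. For $a\ge L^{-2}$, use \eqref{eq:gamma}. For $a<L^{-2}$, we have $\Gamma\le n$ outside a set of prior probability $e^{-cn}$. Then $s\ge a/n$, and $\nu\ge cn(1+nt/a)^{-a}\ge cn/2>qL^2$, a case already covered. Thus \eqref{eq:test} is at most $Ce^{-cqL^2}$. Together with $D\ge e^{-CqL}$, this proves the claim.
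\end{proof}

\begin{lemma}[Zero means]\label{lem:zero}
We have $\PP(v\le Mq)\to1$ and $\Psi(v)=\Psi^*-o_P(q)$. For every $r>\alpha$,
\[
\sum_{i\notin S}|\beta_i|^r=t^r\Big\{\frac\alpha{r-\alpha}\,v+o_P(q)\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\Lambda=3/\sqrt\alpha$. By (ii), with probability tending to one,
\begin{equation}\label{eq:max}
\max_{i\notin S}|\beta_i|\le\Lambda t .
\end{equation}
Let $\psi(x)=\min(|x|,\Lambda)^r$ and $U=\sum_{i\notin S}\psi(\beta_i/t)\ind\{|y_i|\le t+1\}$. Since $N=o_P(q)$, we have $\sum_{i\notin S}|\beta_i|^r=t^r\{U+o_P(q)\}$.

Fix $\eta\in[-1,1]$ and put $I(\eta)=\int_0^1(e^{\eta x^r}-1)\alpha x^{-1-\alpha}dx$. We first show that, uniformly on $H$,
\begin{equation}\label{eq:mgf}
E_h[\ind_\Omega e^{\eta U}]\le\exp\{v(I(\eta)-1)+o(q+v)\}.
\end{equation}
The left side is at most $e^{q/L}E_he^{\eta U-LN}\le\exp\{q/L+(n-q)\int F\,dG_h\}$, where
\[
F(\beta)=e^{\eta\psi(\beta/t)}\Pr(|\beta+Z|\le t+1)+e^{-L}\Pr(|\beta+Z|>t+1)-1 .
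\]
The function $F$ is even and uniformly bounded. For large $n$, it satisfies $F(tx)\le e^{\eta\psi(x)}-1$. Also, $F(tx)\to-1$ for $x>1$.

On $H_1$, \eqref{eq:g} and \eqref{eq:nu} show that $2ntg_h(tx)/\nu$ is at most $Cx^{-1-a}$ and converges to $\alpha x^{-1-\alpha}$ for each $x>0$. Since $a\to\alpha\in(0,r)$, dominated convergence applies to $e^{\eta x^r}-1$ on $(0,1)$ and to $F(tx)$ on $(1,\infty)$. It gives $(n-q)\int F\,dG_h\le\nu\{I(\eta)-1+o(1)\}$. On $H_0$, \eqref{eq:dom} gives $n\int F\,dG_h\le Cn\int\psi(\beta/t)\,dG_{h'}=O(q/L)$, while $v=o(q)$. This proves \eqref{eq:mgf}.

For $\delta>0$, define
\[
V=\Psi^*-\Psi(v)+\eta U-vI(\eta)-\delta(q+v).
\]
By \eqref{eq:sig}, $\prod_{i\in S}m_h(y_i)\le e^{\Psi(v)+v+o(q)}$ on $H$. Fubini's theorem and \eqref{eq:mgf} now give, for large $n$,
\[
\E[\ind_\Omega\ind_H\,De^V\mid\by_S]=\int_H\prod_{i\in S}m_h(y_i)\,e^{\Psi^*-\Psi(v)-vI(\eta)-\delta(q+v)}E_h[\ind_\Omega e^{\eta U}]\,\Pi(dh)\le e^{\Psi^*-\delta q/2}.
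\]
By Lemma \ref{lem:den} and Markov's inequality, $\PP(V\le0)\to1$ for every fixed $\eta$ and $\delta$.

Take first $\eta=0$. For $\delta<1/4$, \eqref{eq:far} forces $v\le Mq$. Letting $\delta\to0$ then gives $\Psi^*-\Psi(v)=o_P(q)$. For general $\eta$, we obtain $\eta U\le vI(\eta)+o_P(q)$. Finally, $I(\eta)=\eta\alpha/(r-\alpha)+O(\eta^2)$. Using small $\eta$ of both signs gives $U=\alpha v/(r-\alpha)+o_P(q)$.
\end{proof}

\begin{lemma}[Large observations]\label{lem:large}
Fix $\delta,r>0$, and let $S_\delta=\{i\in S:|y_i|\ge(1+\delta)t\}$. Then $\pi_i(x)\to1$ uniformly over $i\in S_\delta$ and $x\ge q/L$. Moreover,
\[
|S_\delta|\,\ind\{h\in H_0\}=o_P(q),\qquad\sum_{i\in S_\delta}|\beta_i-\theta_i|^r=o_P(qt^r).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:a}, $|y|^r\phi(y)=o(w|y|^{-1-a})$ uniformly over $h\in H_1$ and $|y|\ge(1+\delta)t$. Taking $\nu=q/L$ proves the first claim. Integrating \eqref{eq:score} then gives
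\[
\Psi(q)-\Psi(q/\sqrt L)\ge-q+c|S_\delta|\log L .
\]
On $H_0$, the left side is at most $o_P(q)$ by Lemma \ref{lem:zero}. This proves the second claim.

On $H_1$, Lemma \ref{lem:marg}(b) gives $\E[|\beta_i-y_i|^r\mid\by,h]\le C$ for $i\in S_\delta$. On $H_0$, we have $aw\ge cn^{-2}$. So the same bound holds there if $|y_i|\ge3\sqrt L$, and otherwise (ii) gives the bound $Ct^r$. The conditional mean of $\sum_{i\in S_\delta}|\beta_i-y_i|^r$ is therefore $o_P(qt^r)$. Since $\sum_{i\in S}|\epsilon_i|^r=O_P(q)$, the last claim follows.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:tail}, \ref{thm:loss} and \ref{thm:main}}
\paragraph{Proof-- Theorem \ref{thm:tail}.}
With probability tending to one, $|S_{\delta/2}|\ge cq/2$. Lemmas \ref{lem:den} and \ref{lem:large} give $\PP(h\in H_1)\to1$. Now apply \eqref{eq:a}. \qed

\paragraph{Proof-- Theorem \ref{thm:loss}.}
Call $i\in S$ regular if $|\epsilon_i|\le\delta t/2$. Only $o_P(q)$ indices are irregular.

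\smallskip\noindent$\bullet$ \emph{Zero means.}
A regular index with $|\theta_i|>t$ lies in $S_{\delta/2}$ and has $\gamma_i=1+\log|\theta_i|/L+o(1)$. A regular index with $|\theta_i|<t$ has $|y_i|\le(1-\delta/2)t$, so $\pi_i(Mq)\to0$ by \eqref{eq:a}. Hence \eqref{eq:score} and Lemma \ref{lem:large} give
\[
x\Psi'(x)=Q-x+o_P(q)\qquad\text{uniformly on }[q/L,Mq].
\]
Fix $\delta'>0$. If $|v-Q|>2\delta'q$, moving $v$ by $\delta'q$ towards $Q$ increases $\Psi$ by at least $\delta'^2q/M-o_P(q)$. By Lemma \ref{lem:zero}, this event has vanishing probability. Thus
\begin{equation}\label{eq:vQ}
v=Q+o_P(q).
\end{equation}
Lemma \ref{lem:zero} now gives the second term of \eqref{eq:loss}. If $\liminf Q/q>0$, then \eqref{eq:vQ} implies $\PP(h\in H_1)\to1$, and \eqref{eq:nu} gives the expansion of $1/\xi$.

\smallskip\noindent$\bullet$ \emph{Nonzero means.}
The indices in $S_{\delta/2}$ contribute $o_P(qt^r)$ by Lemma \ref{lem:large}. For all other $i\in S$, we have $|\beta_i-\theta_i|\le2t+|Z_i|+|\epsilon_i|$. So any $o_P(q)$ of them contribute $o_P(qt^r)$. For regular $i$ with $|\theta_i|<t$ and $h\in H$, we have $m_h\ge\phi/2$ and $w\le e^{-t^2/2}L^C$. Hence
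\[
\Pi(|\beta_i|>1\mid\by,h)\le Cwe^{y_i^2/2}\to0
\]
uniformly. All but $o_P(q)$ of these indices therefore satisfy $|\beta_i|\le1$. This gives the first term of \eqref{eq:loss}. \qed

\paragraph{Proof-- Theorem \ref{thm:main}.}
For the upper bound, let $r>\alpha$ and take any sequence $\bb_0\in\Theta_0(B_n)$. Put $J=\sum_{i\in S}\pi_i(v)\in[0,q]$, and fix $\delta\in(0,1)$.

\smallskip\noindent$\bullet$ \emph{Zero means.}
Suppose $(1+b)J+3\delta q<v\le Mq$. By \eqref{eq:score} and the monotonicity of the $\pi_i$, we have $\Psi'\le-\delta/M$ on $[v-\delta q,v]$ for large $n$. Then $\Psi^*-\Psi(v)\ge\delta^2q/M$, which has vanishing probability by Lemma \ref{lem:zero}. Thus $v\le(1+b)J+o_P(q)$, and
\[
\sum_{i\notin S}|\beta_i|^r\le\frac{(1+b)\alpha}{r-\alpha}\,Jt^r+o_P(qt^r).
\]

\smallskip\noindent$\bullet$ \emph{Nonzero means.}
The set $S_\delta$ contributes $o_P(qt^r)$. For $i\in S\setminus S_\delta$, we have $|\beta_i-y_i|\le(1+\delta)t+|Z_i|$. For these $i$ and $h\in H_1$, Lemma \ref{lem:marg}(c) and \eqref{eq:sig} give
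\[
\Pi(|\beta_i-y_i|\le\sqrt{2t}\mid\by,h)\ge\pi_i(v)-o(1),
\]
which is trivial if $d_i=0$. So, given $(\by,h)$, the sum $\sum_{i\in S\setminus S_\delta}|\beta_i-y_i|^r$ has mean at most $(1+\delta)^r(q-J)t^r+o(qt^r)$. Its variance is $O(qt^{2r})$. By Chebyshev's inequality and (iv), on $H_1$,
\[
\sum_{i\in S}|\beta_i-\theta_i|^r\le(1+\delta)^r(q-J)t^r+o_P(qt^r).
\]
On $H_0$, the same bound holds with $q$ in place of $q-J$. There the zero means contribute $o_P(qt^r)$, because $v=o(q)$.

\smallskip\noindent$\bullet$ \emph{Conclusion.}
In both cases the loss is at most $(1+\delta)^rC_*qt^r+o_P(qt^r)$. This proves the claim for $K>C_*$.

For the lower bound with $r>\alpha$, apply Theorem \ref{thm:loss} to two vectors. If $q$ entries equal $(1-\delta)t$, the loss is $\{(1-\delta)^r+o_P(1)\}qt^r$. If $q$ entries equal $B_n$, then $Q\sim(1+b)q$, and the loss is $\{(1+b)\alpha/(r-\alpha)+o_P(1)\}qt^r$.

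For $r\le\alpha$, use the second vector and any $r'\in(\alpha,2)$. By \eqref{eq:max}, \eqref{eq:vQ} and Lemma \ref{lem:zero}, with probability tending to one,
\[
\sum_{i\notin S}|\beta_i/t|^r\ge\Lambda^{-2}\sum_{i\notin S}|\beta_i/t|^{r'}\ge\frac{\alpha q}{2\Lambda^2(r'-\alpha)} .
\]
This exceeds $Kq$ if $r'$ is close enough to $\alpha$. \qed

\section{Convergence properties of the recalibrated posterior}\label{app:new}
\subsection{Proofs of Lemmas \ref{lem:rank}, \ref{lem:stein} and \ref{lem:small}}
In this subsection $\bb_0\in\mathbb R^n$ is arbitrary, the hyper-prior is \eqref{eq:new}, and $a\le a_0=1/\xi_0<\min(2,r)$. Constants depend only on $r$ and $\xi_0$. Let $\by_{-i}$ be the data without $y_i$, and define
\[
T_j=\sqrt{2\log(4n\xi_+/j)}\ge1,\qquad\hb_i=\E[\beta_i\mid\by],\qquad\Delta_i=\E[\hb_i(\hb_i-\theta_i)].
\]
The first lemma compares the $j$th largest observation with $T_j$, in the manner of the rank-dependent thresholds of \cite{ABDJ}.

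\begin{lemma}\label{lem:rank}
For every $S\subset\{1,\dots,n\}$ and integer $1\le k\le n$,
\[
\E\sum_{i\in S}\big(|\beta_i-\theta_i|-\min\{|\theta_i|,T_k\}\big)_+^r\le C(|S|+k).
\]
\end{lemma}
\begin{proof}
Let $j=j(i)$ be the rank of $|y_i|$, the largest having rank one. We claim that, for some constant $C_0$,
\begin{equation}\label{eq:claim}
|y_i|\ge T_j+C_0\quad\Longrightarrow\quad\E[|\beta_i-y_i|^r\mid\by,\xi]\le C .
\end{equation}
Condition on $\xi$, and index the densities by $w$. By Lemma \ref{lem:marg}(a), there is $c_1\in(0,1/2)$ such that $m_w(0)\ge e^{-j/n}\phi(0)$ for $w\le2c_1j/n$. Let $\delta\in(0,c_1)$ be a small constant. Since $e^{-T_j^2/2}\le aj/n$, we can choose $C_0=C_0(\delta,r)\ge2$ such that
\begin{equation}\label{eq:big}
|y|^r\phi(y)\le\delta(j/n)\,a|y|^{-1-a}\qquad\text{for }|y|\ge T_j+C_0 .
\end{equation}

Let $w'\le\delta j/n$ and $c_1j/n\le w\le2c_1j/n$. The ratio $m_w(y)/m_{w'}(y)$ is the posterior mean, under $w'$, of the increasing function $f_w(\lambda)/f_{w'}(\lambda)$. By (iii), it is at least $m_w(0)/m_{w'}(0)\ge e^{-j/n}$ for every $y$. At the $j-1$ observations ranked above $y_i$, Lemma \ref{lem:marg}(a),(b) and \eqref{eq:big} show that it is at least $cc_1/\delta$. This exceeds $e$ if $\delta$ is small.

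So the likelihood of $\by_{-i}$ at $w$ is at least $e^{-1}$ times that at $w'$. As the prior is uniform, $\Pi(w\le\delta j/n\mid\by_{-i},\xi)\le e\delta/c_1\le1/2$ for small $\delta$. Hence $\bar w=\E[w\mid\by_{-i},\xi]\ge\delta j/(2n)$. Averaging both bounds of Lemma \ref{lem:marg}(b) over $\Pi(dw\mid\by_{-i},\xi)$ gives
\[
\E[|\beta_i-y_i|^r\mid\by,\xi]\le C\,\frac{|y_i|^r\phi(y_i)+a\bar w|y_i|^{-1-a}}{a\bar w|y_i|^{-1-a}}\le C,
\]
which is \eqref{eq:claim}.

The indices in $S$ covered by \eqref{eq:claim} contribute at most $C|S|$. For the others, $|y_i|\le\min\{|\theta_i|,T_{j(i)}\}+C_0+|\epsilon_i|$. So (ii) gives
\[
|\beta_i-\theta_i|-\min\{|\theta_i|,T_k\}\le(T_{j(i)}-T_k)_++C_0+2|\epsilon_i|+|Z_i| .
\]
The ranks are distinct, and $\sum_j(T_j-T_k)_+^r\le\sum_{j\le k}\{2\log(k/j)\}^{r/2}\le Ck$.
\end{proof}

\begin{lemma}\label{lem:stein}
For every $A\subset\{1,\dots,n\}$, we have $\sum_{i\in A}\Delta_i\le(n-|A|+1)/\xi_-$.
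\end{lemma}
\begin{proof}
Condition on $\xi$, and put $\ell=\log s$. We compute $\partial_\ell\log m_h$ in two ways. Since $s$ is a scale parameter of $G_h$,
\[
\partial_\ell\log m_h(y_i)=\E[\beta_i(y_i-\beta_i)\mid y_i,h].
\]
Since $\partial_\ell\log f_h(\lambda)=a-(1+a)s/(s+\lambda)$, we also have $-1\le\partial_\ell\log m_h\le a$.

The posterior density of $\ell$ on $(-\infty,0)$ is proportional to $e^{a\ell}\prod_im_h(y_i)$. It vanishes at $-\infty$, so its derivative has a nonnegative integral. That is,
\[
\E\Big[a+\sum_i\partial_\ell\log m_h(y_i)\;\Big|\;\by,\xi\Big]\ge0.
\]
Use the first formula for $i\in A$ and the upper bound $a$ for $i\notin A$. This gives
\[
\sum_{i\in A}\E[\beta_i^2-y_i\beta_i]\le(n-|A|+1)/\xi_- .
\]
Finally, $\partial\hb_i/\partial y_i=\text{Var}(\beta_i\mid\by)\le1+y_i^2$. Stein's identity \cite{Stein} gives $\E[(y_i-\theta_i)\hb_i]=\E\,\text{Var}(\beta_i\mid\by)$. Therefore $\E[\beta_i^2-y_i\beta_i]=\Delta_i$.
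\end{proof}

\begin{lemma}\label{lem:small}
There is $c_0=c_0(\xi_0)\in(0,1]$ such that, if $T\ge1$ and $|\theta_i|\le c_0/T$, then
\[
\E|\beta_i|^r\le C_1T^r(\Delta_i+C_2e^{-T^2}).
\]
\end{lemma}
\begin{proof}
Condition on $\by_{-i}$, which is independent of $y_i$. The posterior of $\beta_i$ is then that of a one-dimensional problem with prior density $g=\int g_h\,\Pi(dh\mid\by_{-i})$. This is a normal scale mixture. By (i), $x^{1+a_0}g(x)$ is nondecreasing on $(0,\infty)$. It suffices to prove the inequality for such a $g$. Drop the index $i$, put $m=\phi*g$, and let $E_\theta$ refer to $y\sim\mathcal N(\theta,1)$ followed by a posterior draw.

\smallskip\noindent$\bullet$ \emph{Zero mean.}
The bounded function $\varrho=\phi/m$ satisfies $\varrho'=-\varrho\hb$. It is even and decreasing in $|y|$, and hence so is $u=\phi*\varrho$. Under $E_0$, the draw $\beta$ has density $ug$. By Fubini's theorem,
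\[
2\int_0^\infty(-u'(x))\,xg(x)\,dx=\int\varrho(y)\hb(y)\int x\phi(y-x)g(x)\,dx\,dy=E_0\hb^2 .
\]
The monotonicity of $x^{1+a_0}g(x)$ gives $\int_0^xz^rg(z)dz\le x^{r+1}g(x)/(r-a_0)$. Integration by parts then yields
\[
E_0[|\beta|^r;|\beta|\le x]\le\frac{x^r}{r-a_0}\{2xu(x)g(x)+E_0\hb^2\}.
\]
Since $ug$ decreases on $(0,\infty)$, (ii) gives $xu(x)g(x)\le P_0(|\beta|>x/2)\le2e^{-x^2/16}$. Take $x=4T$, and use (ii) again on $|\beta|>4T$. We obtain
\begin{equation}\label{eq:null}
E_0|\beta|^r\le CT^r(E_0\hb^2+e^{-T^2}).
\end{equation}
This also holds with $r=2$, because $a_0<2$.

\smallskip\noindent$\bullet$ \emph{Small mean.}
For an even function $F$, we have $E_\theta F(y)=e^{-\theta^2/2}E_0[F(y)\cosh(\theta y)]$. On $|y|\le2T$, $\cosh(\theta y)\le\cosh2$. Using (ii) on $|y|>2T$, we get
\begin{equation}\label{eq:shift}
E_\theta|\beta|^r\le C(E_0|\beta|^r+e^{-T^2}),\qquad E_\theta\hb^2\ge e^{-1/2}E_0\hb^2 .
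\end{equation}
Since $\hb$ is odd and $0\le y\hb\le y^2$, the same split gives
\[
\theta E_\theta\hb=\theta e^{-\theta^2/2}E_0[\hb\sinh(\theta y)]\le\theta^2E_0[y\hb\cosh(\theta y)]\le C\theta^2(E_0[y\hb]+e^{-T^2}).
\]
By Stein's identity, $E_0[y\hb]\le E_0\beta^2$. So \eqref{eq:null} with $r=2$ gives $\theta E_\theta\hb\le Cc_0^2(E_0\hb^2+e^{-T^2})$. For small $c_0$, it follows that
\[
E_0\hb^2\le4\{E_\theta[\hb(\hb-\theta)]+e^{-T^2}\}.
\]
Combine this with \eqref{eq:null} and \eqref{eq:shift}, and average over $\by_{-i}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:finite} and \ref{thm:sharp}}
\paragraph{Proof-- Theorem \ref{thm:finite}.}
Let $S$ be the support of $\bb_0$. By Lemma \ref{lem:rank} with $k=q$, the nonzero means contribute at most $Cq$. By Lemmas \ref{lem:small} and \ref{lem:stein} with $A=S^c$, the zero means contribute at most
\[
CT^r\{(q+1)/\xi_-+ne^{-T^2}\}\le CqT^r/\xi_- ,
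\]
where we used $ne^{-T^2}\le q/(4\xi_+)$. \qed

\paragraph{Proof-- Theorem \ref{thm:sharp}.}
Fix $\xi_0>\max(1,1/r)$, so that $\xi_-\ge\xi_0$ for large $n$. Let $T=T_{\lceil q\rceil}$; then $T\sim t$. Define
\[
W=\sum_i\big(|\beta_i-\theta_i|-\min\{|\theta_i|,T\}\big)_+^r .
\]
We show that $\E W=o(qt^r)$ uniformly on $\Theta$. For $\Theta_0$, this follows from Theorem \ref{thm:finite}. For $p>0$, it suffices to treat $\Theta_p^*\supset\Theta_p$. Split the indices into
\[
A_0=\{i:|\theta_i|\le c_0/t\},\qquad A_1=\{i:c_0/t<|\theta_i|\le t/8\},\qquad S=\{i:|\theta_i|>t/8\}.
\]
Then $|S|\le8^pq$ and $|A_1|+|S|\le Cqt^{2p}=o(n)$. Constants may now depend on $p$.

\smallskip\noindent$\bullet$ \emph{Large means.}
By Lemma \ref{lem:rank}, $S$ contributes $O(q)$ to $\E W$. Each remaining term of $W$ is at most $|\beta_i|^r$.

\smallskip\noindent$\bullet$ \emph{Intermediate means.}
Let $r'\in\{1,r\}$, and put $\chi(h)=\E[|\beta_1|^{2r'}\mid y_1=0,h]$. By (iii), $\E\chi(h)\le\E|\beta_i|^{2r'}$ for every $i$. Average this over $A_0$. Apply Lemma \ref{lem:small}, with exponent $2r'$ and $t$ in place of $T$, and then Lemma \ref{lem:stein}. This gives
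\[
\E\chi(h)\le Ct^Cq/n=Ct^Ce^{-t^2/2}.
\]
At $y_i=0$, the posterior of $\beta_i$ given $h$ is a mixture of centered normal laws with variances at most one. Under it, $\cosh^2(y\beta_i)$ has mean at most $e^{2y^2}$. The tilting in (iii) and the Cauchy--Schwarz inequality therefore give
\[
\E[|\beta_i|^{r'}\mid\by,h]\le\chi(h)^{1/2}e^{y_i^2}.
\]
For $i\in A_1$, use this bound on $|y_i|\le t/4$. On the complement, $|\epsilon_i|>t/8$, and we use (ii). We obtain
\[
\E|\beta_i|^{r'}\le Ct^C(e^{-t^2/4+t^2/16}+e^{-t^2/128})\le Ce^{-t^2/200}.
\]
Thus $\sum_{i\in A_1}\E|\beta_i|^r=o(q)$ and $\sum_{i\in A_1}\Delta_i\ge-t\sum_{i\in A_1}\E|\beta_i|=-o(q)$.

\smallskip\noindent$\bullet$ \emph{Small means.}
Apply Lemma \ref{lem:stein} again, now with $A=A_0\cup A_1$. It gives
\[
\sum_{i\in A_0}\Delta_i\le(8^pq+1)/\xi_-+o(q)=o(q).
\]
Since $ne^{-t^2}=o(q)$, Lemma \ref{lem:small} yields $\sum_{i\in A_0}\E|\beta_i|^r=o(qt^r)$. Hence $\E W=o(qt^r)$.

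\smallskip\noindent$\bullet$ \emph{Conclusion.}
On $\Theta$, we have $\sum_i\min\{|\theta_i|,t\}^r\le R(\Theta)$. This is immediate for $\Theta_0$. For $\Theta_p$, use $\min\{|\theta_i|,t\}^r\le t^{r-p}|\theta_i|^p$. For $\Theta_p^*$, bound the sum by $t^r\int_0^\infty\min\{1,(q/x)^{r/p}\}dx$. Since $T\sim t$, (iv) gives
\[
\|\bb-\bb_0\|_r^r\le(1+\delta/2+o(1))R(\Theta)+C_\delta W .
\]
Taking expectations gives the upper bound on the risk, and Markov's inequality for $W$ gives the contraction.

If $\widetilde\beta_i$ is the posterior median, then $|\beta_i-\theta_i|\ge|\widetilde\beta_i-\theta_i|$ with posterior probability at least $1/2$. So $W$ evaluated at the median has expectation at most $2\E W$, and the same risk bound follows. For the posterior mean with $r\ge1$, use Jensen's inequality. Lemma \ref{lem:lower} supplies the matching lower bounds, a posterior draw being a randomized estimator. \qed

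\begin{thebibliography}{99}
\bibitem{ABDJ} Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.} 34, 584--653.
\bibitem{CPS} Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\bibitem{CM} Castillo, I. and Mismer, R. (2018). Empirical Bayes analysis of spike and slab posterior distributions. \emph{Electron. J. Stat.} 12, 3953--4001.
\bibitem{CV} Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Ann. Statist.} 40, 2069--2101.
\bibitem{DJ} Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields} 99, 277--303.
\bibitem{DJHS} Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 41--81.
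\bibitem{GGV} Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\bibitem{GC} Ghosh, P. and Chakrabarti, A. (2017). Asymptotic optimality of one-group shrinkage priors in sparse high-dimensional problems. \emph{Bayesian Anal.} 12, 1133--1161.
\bibitem{Han} Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global--local priors. arXiv:2610.24352.
\bibitem{JZ} Jiang, W. and Zhang, C.-H. Adaptive threshold estimation by FDR. arXiv:1312.7840.
\bibitem{Jbook} Johnstone, I. M. \emph{Gaussian Estimation: Sequence and Wavelet Models}. Book draft.
\bibitem{JS} Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Ann. Statist.} 32, 1594--1649.
\bibitem{LZPM} Lee, S. Y., Zhao, P., Pati, D. and Mallick, B. K. (2024). Tail-adaptive Bayesian shrinkage. \emph{Electron. J. Stat.} 18. arXiv:2007.02192.
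\bibitem{ORI} \emph{Oracle risk and inference on the error variance under adaptive Bayesian shrinkage} (2026). Preprint, arXiv:2612.38493.
\bibitem{PC} Paul, S. and Chakrabarti, A. Posterior contraction rate and asymptotic Bayes optimality for one-group shrinkage priors in sparse normal means problem. arXiv:2211.02472.
\bibitem{Song} Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Stat.} 14. arXiv:2004.05307.
\bibitem{Stein} Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1135--1151.
\bibitem{PKV} van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.} 8, 2585--2618.
\bibitem{PSV} van der Pas, S., Szab\'o, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. \emph{Electron. J. Stat.} 11, 3196--3225.
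\bibitem{WZ} Wu, Z. and Zhou, H. H. (2013). Model selection and sharp asymptotic minimaxity. \emph{Probab. Theory Related Fields} 156, 165--191.
\end{thebibliography}
\end{document}
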